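# PROXIMAL INFIMUM POINTS OF CLOSED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** ordered Banach spaces, efficient points, inferior closure, domination property, bases of cones, order continuous norms.

The proximal infimum points of Isac and Postolică [9], which occur also in the work of Dolecki and Malivert [6], are meant to replace the Pareto minimum points when these are missing. For the weak order, given by the interior of the cone, this idea goes back to Nieuwenhuis [12]. Stamate [14, Theorem 4.3] considers normal cones with nonempty interior and Daniell closure. She proves that, in the weak order, every set with a finite infimum point has proximal infimum points and two domination properties, $(P)$ and $(P_1)$.

This paper examines how far this advantage can be carried to the Pareto order itself, for closed convex sets and closed cones in Banach spaces. In spaces with Corson's property (C), which include the separable and the reflexive ones, there are only two possibilities. If the cone has an unbounded base, there is a closed convex set which has $(P)$ and $(P_1)$ but no Pareto minimum point. Otherwise the two kinds of points coincide for every closed convex set.

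The main result concerns bounded sets. In a separable Banach lattice, the two kinds of points coincide for all closed bounded convex sets if and only if the lattice and its dual have order continuous norms. We also determine the separable lattices in which such a set can have proximal infimum points but no Pareto minimum point. Thus, for closed bounded convex sets, nothing is gained in $c_0$; new points appear in $\ell^1$, but only beside Pareto points; and in $c$ or $c_0\oplus\ell^1$ they may be the only ones.

The coincidence for a set $A$ amounts to $A$ being inferior closed in the sense of [14], or to $A+Z_+$ being monotonically closed in the sense of Drapeau, Hamel and Kupper [7]. The usual way to obtain it is to show that $A+Z_+$ is closed. This works for closed bounded convex sets and the reflexive cones of Casini, Miglierina, Polyrakis and Xanthos [4], but it fails in $c_0$, and we use a transfinite argument instead. The same two order continuity conditions occur in Gao, Leung and Xanthos [8] for a different question, the closedness of convex sets under unbounded order convergence.

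After the general properties, we treat arbitrary closed convex sets, construct the bounded examples and prove the main result. The last section contains applications and an example showing that the lattice structure is needed.

**1. Notations and general properties.** Throughout, $Z$ is a real Banach space with closed unit ball $U$, ordered by a closed convex pointed cone $Z_+\neq\{0\}$. We write $x<y$ if $y-x\in Z_+\setminus\{0\}$. The letter $\varepsilon$ always denotes a vector, and $A$ a nonempty subset of $Z$.

**Definition 1.1.** ([14]) *The infimum points, the Pareto minimum points, the proximal infimum points and the inferior closure of $A$ are given by*
$$INF\,A=\{p\in Z:\text{ no }a\in A\text{ satisfies }a<p\},\qquad MIN\,A=A\cap INF\,A,$$
$$INF_1A=\{p\in INF\,A:\ \forall p'>p\ \exists a\in A,\ a<p'\},\qquad A_i=\bigcap_{\varepsilon>0}(A-\varepsilon+Z_+).$$
*The set $A$ is inferior closed if $A_i=A+Z_+$. When $INF_1A\ne\emptyset$, it has $(P)$ if $A\subseteq INF_1A+Z_+$, and $(P_1)$ if $INF\,A\subseteq INF_1A-Z_+$.*

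We do not adjoin $\pm\infty$ to $Z$, so all these points are finite.

**Proposition 1.1.** *We have $MIN\,A\subseteq INF_1A$ and*
$$INF_1A\setminus MIN\,A=A_i\setminus(A+Z_+).$$

**Proof.** Put $E=A+(Z_+\setminus\{0\})$. Replacing $\varepsilon$ by $\varepsilon/2$, we see that $p\in A_i$ if and only if $p+\varepsilon\in E$ for all $\varepsilon>0$. Hence $INF_1A=A_i\setminus E$. Also $MIN\,A=(A+Z_+)\setminus E$ and $E\subseteq A+Z_+\subseteq A_i$. □

Thus $INF_1A=MIN\,A$ exactly when $A$ is inferior closed, and this holds if $A+Z_+$ is closed. A set is not inferior closed exactly when, after a translation,
$$A\cap(-Z_+)=\emptyset\quad\text{and}\quad\forall\varepsilon>0\ \ \exists a\in A:\ a\le\varepsilon.\tag{1}$$

Let $Z_+^*$ and $Z_+^\#$ be the sets of positive and of strictly positive continuous linear functionals. By a *base* we mean a set $B_w=\{k\in Z_+:w(k)=1\}$ with $w\in Z_+^\#$.

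**Definition 1.2.** *A functional $w\in Z_+^\#$ is degenerate if there is a bounded sequence $(k_m)\subset Z_+$, not weakly null, such that $w(k_m)\to0$.*

**Remark 1.1.** In this case, passing to a subsequence, we may suppose that $u(k_m)\ge2$ for some $u\in Z^*$ and all $m$. In particular, $B_w$ is unbounded.

The next fact is essentially due to Casini and Miglierina [3]; see also [4, Proposition 4.4].

**Proposition 1.2.** *If $Z_+$ has a bounded base which is not weakly compact, then there is a degenerate functional.*

**Proof.** Let $B_v$ be such a base. By James' theorem, some $\varphi\in Z^*$ does not attain its infimum $r$ on $B_v$. Then $w=\varphi-rv\in Z_+^\#$, and a minimizing sequence satisfies $w(k_m)\to0$ and $v(k_m)=1$. □

**2. Domination properties for closed convex sets.** We recall that $Z$ has *property (C)* [5] if every family of closed convex subsets with empty intersection has a countable subfamily with empty intersection.

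**Proposition 2.1.** *If $Z_+$ has a weakly compact base $B$, then every closed convex set is inferior closed.*

**Proof.** Suppose that a closed convex set $A$ satisfies (1). Fix $\varepsilon>0$ and choose $a_n=\varepsilon/n-t_nb_n\in A$, with $t_n\ge0$ and $b_n\in B$. Along a subsequence, $b_n\to b\in B$ weakly and $t_n\to t\in[0,\infty]$.

If $t<\infty$, then $-tb\in A$, contrary to (1). If $t=\infty$, take $a\in A$ with $a\le b$. For large $n$ the points $(1-1/t_n)a+a_n/t_n$ belong to $A$, and they converge weakly to $a-b\le0$. This again contradicts (1). □

**Theorem 2.1.** *Consider the following assertions:*

1. *$Z_+$ has an unbounded base;*
2. *there is a closed convex set $A$ with nonempty interior such that $MIN\,A=\emptyset$, $INF_1A$ is a closed hyperplane, and $(P)$, $(P_1)$ hold;*
3. *there is a closed convex set $A$ with $INF_1A\ne MIN\,A$.*

*Then $1\Rightarrow2\Rightarrow3$. If $Z$ has property (C), the three assertions are equivalent.*

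**Proof.** Let $B_w$ be unbounded. By uniform boundedness, some $u\in Z^*$ is unbounded above on $B_w$. The set
$$A=\{z\in Z:\ w(z)\ge e^{u(z)}\}$$
is closed and convex, and $w>0$ on it. If $w(z)>0$, then $z-\frac12w(z)b$ is an interior point of $A$ whenever $b\in B_w$ and $u(b)$ is large enough. Hence
$$A+Z_+=A+(Z_+\setminus\{0\})=\{w>0\}.$$
It follows that $INF\,A=\{w\le0\}$, $MIN\,A=\emptyset$ and $INF_1A=\ker w$. Both domination properties hold, so 1 implies 2. Clearly 2 implies 3.

Now let $Z$ have property (C), and let a closed convex set $A$ satisfy (1). By the separation theorem, the sets $A\cap\{\varphi\le0\}$, $\varphi\in Z_+^*$, have empty intersection. So there are $\varphi_n\in Z_+^*$, $\|\varphi_n\|\le1$, such that each $a\in A$ has $\varphi_n(a)>0$ for some $n$. By (1), the same is true for each $\varepsilon>0$. Therefore $v=\sum2^{-n}\varphi_n\in Z_+^\#$.

By Proposition 2.1, $B_v$ is not weakly compact. Either it is unbounded, or Proposition 1.2 and Remark 1.1 give another base which is. □

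**Remark 2.1.** Both possibilities occur under the hypotheses of [14, Theorem 4.3]. Let $Z=R\oplus\ell^2(\Gamma)$ and $Z_+=\{(t,x):t\ge\|x^-\|\}$. This cone has nonempty interior. It is normal, since $0\le(t,x)\le(s,y)$ gives $0\le t\le s$ and $\|x\|\le s+\|y\|$. As $Z$ is reflexive, it is therefore Daniell.

If $\Gamma=N$, the functional $t+\sum_{n\ge1}2^{-n}x_n$ defines an unbounded base. If $\Gamma$ is uncountable, there is no base, so every closed convex set is inferior closed.

**Example 2.1.** Property (C) cannot be omitted. Let $\Gamma$ be uncountable and let $T$ consist of the finite sequences $(\gamma,m_1,\dots,m_k)$ with $\gamma\in\Gamma$, $k\ge1$ and integers $m_j\ge2$. The positive cone of $Z=\ell^2(\Gamma)\oplus\ell^1(T)$ has no base. Define $L:\ell^1(T)\to Z$ by
$$Le_{(s,m)}=\tfrac1me_s-e_{(s,m)}\qquad(s\in\Gamma\cup T,\ m\ge2).$$
Since $\|L\lambda\|\ge\frac12\|\lambda\|$, the bounded convex set $A=\{L\lambda:\lambda\ge0,\ \|\lambda\|=1\}$ is closed.

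Every $\varepsilon>0$ lies above some $e_s/m$, hence above a point of $A$. For $L\lambda\in A$, take $(s,m)$ of least length in the support of $\lambda$. The coordinate $s$ of $L\lambda$ is then strictly positive. Thus (1) holds.

**3. Constructions of bounded convex sets.** The set in the proof of Theorem 2.1 is unbounded. Degenerate functionals allow us to construct bounded ones.

**Proposition 3.1.** *If there is a degenerate functional $w$, then some closed bounded convex set is not inferior closed.*

**Proof.** Take $(k_m)$ and $u$ as in Remark 1.1, put $M=1+\sup\|k_m\|$, and let
$$A=\{z\in MU:\ w(z)=0,\ u(z)\le-1\}.$$
The only point of $-Z_+$ at which $w$ vanishes is $0$, and $0\notin A$. For $\varepsilon>0$ and large $m$, the point $\frac{w(k_m)}{w(\varepsilon)}\varepsilon-k_m$ belongs to $A$ and lies below $\varepsilon$. So (1) holds. □

**Corollary 3.1.** *If $Z_+$ has a bounded base, then all closed bounded convex sets are inferior closed if and only if this base is weakly compact.*

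**Proof.** Apply Propositions 1.2, 2.1 and 3.1. □

In the set just constructed every point is a Pareto minimum. The next construction has none.

**Proposition 3.2.** *Let $Z$ be separable. Suppose that there is a degenerate functional $w$ and that $Z_+$ contains a sequence $(e_n)$ equivalent to the unit vector basis of $c_0$. Then there is a closed bounded convex set $A$ with $MIN\,A=\emptyset$ and $0\in INF_1A$.*

**Proof.** Take $(k_m)$ as in Remark 1.1, and let $\xi\in Z^{**}$ be its weak$^*$ limit along a free ultrafilter $\mathcal U$. Then $\xi\ne0$ and $\xi(w)=0$. If $\xi$ belonged to $Z$, it would belong to $Z_+$, which is impossible. So $\xi\notin Z$.

We first pass to a subsequence of $(e_n)$ for which there are $f_n\in Z^*$ with
$$f_n\to0\ \text{weakly}^*,\qquad f_n(e_j)=\delta_{nj},\qquad\xi(f_n)=1.\tag{2}$$
By Sobczyk's theorem, the closed span of $(e_n)$ is complemented. Hence there is a weak$^*$ null sequence $(g_n)$ with $g_n(e_j)=\delta_{nj}$.

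Let $Q_1z$ and $Q_2z$ be the sums of $g_n(z)e_n$ over the odd and the even indices. Since $I=(I-Q_1)+Q_1(I-Q_2)$, one of these projections, say $Q$, satisfies $\eta=(I-Q)^{**}\xi\notin Z$. We keep only the corresponding indices.

As $Z$ is separable, $\eta$ is not weak$^*$ sequentially continuous. So there is a weak$^*$ null sequence $(\theta_n)$ with $\eta(\theta_n)=1$. The functionals
$$f_n=g_n+(1-\xi(g_n))\,\theta_n\circ(I-Q)$$
satisfy (2).

The formula $\|z\|_0=\max\{\|z-Qz\|,\ \sup_n|g_n(z)|\}$ defines an equivalent norm. The numbers $w(e_n)$ are strictly positive and summable, so
$$h(z)=\sum_nw(e_n)\,(1+f_n(z))^2$$
is continuous and convex. Moreover $h(z)>0$ for every $z$, because $f_n(z)\to0$. Put $M=1+\sup\|k_m\|_0$ and
$$A=\{z:\ \|z\|_0\le M,\ w(z)\ge h(z)\}.$$
This set is closed, bounded and convex, and it does not meet $-Z_+$.

Let $\varepsilon>0$ and $0<t\le1/\|\varepsilon\|_0$. The series defining $h$ converges uniformly on bounded sets, so (2) gives
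$$\lim_{\mathcal U}\,(w-h)(t\varepsilon-k_m)=t\,w(\varepsilon)-t^2\sum_nw(e_n)f_n(\varepsilon)^2.$$
This is strictly positive for a sufficiently small $t\le1$. For this $t$, some point $t\varepsilon-k_m$ belongs to $A$, and it lies below $\varepsilon$. Thus (1) holds and $0\in INF_1A$.

Finally, let $z\in A$. Choose $n$ with $|f_n(z)|,|g_n(z)|\le\frac14$ and put $z'=z-\frac12e_n$. Then $\|z'\|_0\le M$ and
$$h(z)-h(z')=w(e_n)\left(\tfrac34+f_n(z)\right)\ge\tfrac12w(e_n)=w(z)-w(z').$$
Hence $z'\in A$ and $z'<z$. □

**4. A coincidence result in Banach lattices.** In this section $Z$ is a Banach lattice and $Z_+$ is its positive cone. We call $Z$ *order continuous* if every net decreasing to $0$ converges to $0$ in norm, that is, if $Z_+$ is Daniell. We shall use the following classical facts.

**Theorem 4.1.** ([1, Chapters 1 and 4], [11, Section 2.4])

1. *$Z$ is order continuous if and only if every order bounded disjoint sequence is norm null. In this case the order intervals are weakly compact, and every ideal with disjoint complement $\{0\}$ is norm dense.*
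2. *The following are equivalent: $Z^*$ is order continuous; every bounded disjoint sequence in $Z$ is weakly null; $Z$ contains no lattice copy of $\ell^1$; for every $\varphi\in Z_+^*$ and real $r>0$ there is $g\in Z_+$ such that $\varphi((x-g)^+)\le r$ for all $x\in U\cap Z_+$.*
3. *$Z$ contains no lattice copy of $c_0$ if and only if every norm bounded monotone sequence converges.*
4. *For an ideal $J$ and $\varphi\in Z_+^*$, the formula $\varphi_J(x)=\sup\{\varphi(y):y\in J,\ 0\le y\le x\}$, $x\ge0$, defines a linear functional with $0\le\varphi_J\le\varphi$. It agrees with $\varphi$ on $J$ and vanishes on the disjoint complement of $J$.*

**Lemma 4.1.** *Let $Z$ and $Z^*$ be order continuous, and let $(x_n)\subset U\cap Z_+$ be a sequence which is not weakly null. Then there are $x>0$ and $v_n\in\operatorname{conv}\{x_m:m\ge n\}$ such that $x\le v_n$ for all $n$.*

**Proof.** There are $\varphi\in Z_+^*$ and $r>0$ with $\varphi(x_n)\ge2r$ for infinitely many $n$. With $g$ from Theorem 4.1(2), we have $\varphi(x_n\wedge g)\ge r$ for these $n$. Since $[0,g]$ is weakly compact, a subsequence of $(x_n\wedge g)$ converges weakly to some $h>0$.

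By Mazur's theorem, there are $h_n\in\operatorname{conv}\{x_m\wedge g:m\ge n\}$ with $\sum\|h_n-h\|<\|h\|$. Put
$$x=\Big(h-\sum_n|h_n-h|\Big)^+.$$
The norm inequality gives $x\ne0$, and $x\le h_n$ for all $n$. Take for $v_n$ the corresponding convex combinations of the $x_m$. □

We come to the main result.

**Theorem 4.2.** *Let $Z$ be a Banach lattice.*

1. *If $Z$ and $Z^*$ are order continuous, then $INF_1A=MIN\,A$ for every closed bounded convex set $A$.*
2. *If $Z_+^\#\ne\emptyset$, in particular if $Z$ is separable, the converse of 1 holds.*
3. *Let $Z$ be separable. There is a closed bounded convex set $A$ with $MIN\,A=\emptyset$ and $INF_1A\neq\emptyset$ if and only if $Z$ contains a lattice copy of $c_0$ and at least one of $Z$, $Z^*$ is not order continuous.*

**Proof of 1.** Suppose that a closed bounded convex set $A$ satisfies (1). We shall find $x_0,x_1,\ldots\in U\cap Z_+$ and $a_1,a_2,\ldots\in A$ such that
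$$a_k\le x_k-2x_{k-1}\qquad(k\ge1).\tag{3}$$
This suffices. Indeed, (3) gives $\sum_{k=1}^n2^{-k}a_k\le2^{-n}x_n-x_0$. So the point $\sum_{k\ge1}2^{-k}a_k$ of $A$ lies below $-x_0\le0$, contrary to (1).

*Step 1: a transfinite sequence of sets.* For countable ordinals, define
$$V_0=\{x\in U:x>0\},\qquad V_{\alpha+1}=\{x\in V_0:\ \exists y\in V_\alpha,\ y-2x\in A+Z_+\},$$
and take intersections at limit ordinals. By transfinite induction, these sets decrease, they are convex, and
$$0<x'\le x\in V_\alpha\ \Longrightarrow\ x'\in V_\alpha.\tag{4}$$

*Step 2: $V_\alpha\ne\emptyset$ for every $\alpha<\omega_1$.* Let $\alpha\ge1$ and suppose that this is known below $\alpha$. Choose a nondecreasing sequence $\beta_n<\alpha$ with $\sup(\beta_n+1)=\alpha$, constant if $\alpha$ is a successor. Then $V_\alpha=\bigcap_nV_{\beta_n+1}$.

By (4), there are $y_n\in V_{\beta_n}$ with $\|y_n\|\to0$. By (1), there are $b_n\in A$ with $b_n\le y_n$. Put $M=2+\sup_{a\in A}\|a\|$ and $z_n=(y_n-b_n)/M$. Then
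$$z_n\in U\cap Z_+,\qquad y_n-2z_n\ge b_n.$$
Since $A$ is weakly closed and $0\notin A$, no subsequence of $(z_n)$ is weakly null. After omitting finitely many terms we have $z_n\ne0$, and so $z_n\in V_{\beta_n+1}$.

Lemma 4.1 gives $x>0$ and points $v_n\in\operatorname{conv}\{z_m:m\ge n\}\subseteq V_{\beta_n+1}$ with $x\le v_n$. By (4), $x\in V_\alpha$.

*Step 3: a countable set of labels.* The remaining argument adapts the proof of the boundedness theorem for analytic well-founded relations [10, Section 31]. It uses Talagrand's description [15] of weakly compactly generated spaces.

Let $(e_\gamma)$ be a maximal disjoint family of positive unit vectors. A sequence in $\bigcup_\gamma[-e_\gamma,e_\gamma]$ has a subsequence which either lies in one interval or is disjoint. By Theorem 4.1(1),(2), this union is relatively weakly compact. Hence its closed convex hull $W$ is weakly compact. The set $\bigcup_mmW$ contains the ideal generated by the $e_\gamma$, so it is dense in $Z$. For $z\in Z$ and $j\ge1$, let
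$$m_j(z)=\min\{m\in N:\ z\in mW+2^{-j}U\}.$$

A *chain of length $n$* is a system $(x_0,\dots,x_n;a_1,\dots,a_n)$ with $x_k\in V_0$ and $a_k\in A$, which satisfies (3) for $k\le n$. Its *type* is the array of the values of $m_1,\dots,m_n$ at its entries. There are countably many types, and the type of a chain determines those of its initial segments.

*Step 4: passage to the limit.* Call a type of length $n$ *persistent* if, for every $\alpha<\omega_1$, some chain of this type has $x_n\in V_\alpha$. By Step 2, the unique type $\tau_0$ of length $0$ is persistent.

Let $\tau_n$ be persistent. For each $\alpha<\omega_1$, choose a chain of type $\tau_n$ with $x_n\in V_{\alpha+1}$, and extend it to a chain with $x_{n+1}\in V_\alpha$. One type $\tau_{n+1}$ occurs for uncountably many $\alpha$. It extends $\tau_n$, and it is persistent because the sets $V_\alpha$ decrease.

For each $n$, now choose a chain $(x_0^n,\dots,x_n^n;a_1^n,\dots,a_n^n)$ of type $\tau_n$. For fixed $k$ and $j$, the numbers $m_j(x_k^n)$ and $m_j(a_k^n)$ do not depend on $n\ge\max\{j,k\}$. Hence, for every $j$, the sequences $(x_k^n)_n$ and $(a_k^n)_n$ lie within distance $2^{-j}$ of a weakly compact set. By Grothendieck's criterion, they are relatively weakly compact.

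A diagonal subsequence gives weak limits $x_k\in U\cap Z_+$ and $a_k\in A$ for all $k$. These satisfy (3), since $Z_+$ is weakly closed.

**Proof of 2.** Let $v\in Z_+^\#$, and suppose that $Z$ or $Z^*$ is not order continuous. By Proposition 3.1, it is enough to find a degenerate functional.

Given a disjoint sequence $(x_n)_{n\ge1}\subset Z_+$, denote by $J_n$ the ideal generated by $x_n$, and by $J_0$ the disjoint complement of the whole sequence. Every $x>0$ lies above a nonzero positive element of some $J_n$, $n\ge0$.

If $Z^*$ is not order continuous, we can choose $(x_n)$ bounded and not weakly null. Then $w=\sum_{n\ge0}2^{-n}v_{J_n}$ is strictly positive and $w(x_n)=2^{-n}v(x_n)\to0$. So $w$ is degenerate.

If $Z$ is not order continuous, we can choose $(x_n)$ in an interval $[0,g]$ with $\|x_n\|\ge1$. By Theorem 4.1(4), there are $\varphi_n\in Z_+^*$ such that $\|\varphi_n\|\le1$, $\varphi_n(x_n)\ge1$ and $\varphi_n=0$ on $J_m$ for $m\ne n$. A weak$^*$ cluster point $\varphi$ of $(\varphi_n)$ satisfies $\varphi(g)\ge1$ and vanishes on the ideal $J$ spanned by all the $J_m$, $m\ge0$.

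The functional $w=v_J$ is strictly positive. Choose $y_m\in J\cap[0,g]$ with $v(y_m)\to w(g)$. The vectors $k_m=g-y_m\in[0,g]$ satisfy $w(k_m)\to0$ and $\varphi(k_m)\ge1$. So $w$ is degenerate.

**Proof of 3.** Under the two conditions, the proof of 2 gives a degenerate functional, and Proposition 3.2 gives the set.

Conversely, suppose that such a set $A$ exists. By 1, the spaces $Z$ and $Z^*$ are not both order continuous. If $Z$ contained no lattice copy of $c_0$, every decreasing sequence in $A$ would converge, and hence so would every decreasing net. Its limit would be a lower bound belonging to $A$. As in [2], Zorn's lemma would give $MIN\,A\ne\emptyset$. □

**Corollary 4.1.** *In a Banach lattice with property (C), all closed bounded convex sets are inferior closed if and only if either $Z_+^\#=\emptyset$, or $Z$ and $Z^*$ are order continuous.*

**Proof.** Combine Theorems 2.1 and 4.2. □

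**Remark 4.1.** Under the hypotheses of Theorem 4.2(1), the set $A+Z_+$ need not be closed. In $c_0$, indexed from $0$, take
$$A=\Big\{x\in U:\ x_0\ge\sum_{n\ge1}2^{-n}(1+x_n)\Big\}.$$
Then $x_0>0$ on $A$, so $0\notin A+Z_+$. But $2^{-n}e_0-e_1-\dots-e_n\in A$, so $2^{-n}e_0\in A+Z_+$ for all $n$.

**5. Applications to classical spaces.** For closed bounded convex sets, Theorem 4.2 gives the following table.

| $Z$ | $INF_1A\ne MIN\,A$ is possible | $MIN\,A=\emptyset\ne INF_1A$ is possible |
|---|---|---|
| $c_0$; $\ell^p$, $L^p[0,1]$ for $1<p<\infty$ | no | no |
| $\ell^1$, $L^1[0,1]$ | yes | no |
| $c$, $C[0,1]$, $c_0\oplus\ell^1$ | yes | yes |

All these cones have unbounded bases. So, by Theorem 2.1, every entry becomes "yes" if boundedness is dropped.

In $c_0$ the result is a statement about systems of inequalities.

**Corollary 5.1.** *Let $A\subset c_0$ be closed, bounded and convex. Suppose that the system $x\in A$, $x_n\le0$ $(n\in N)$ becomes solvable whenever any single inequality is relaxed by any positive amount. Then the system is solvable. The same statement is false in $\ell^1$ and in $c$.*

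**Proof.** In these three spaces, every $\varepsilon>0$ lies above a positive multiple of a coordinate vector. The hypothesis is therefore the second half of (1), and Theorem 4.2 applies. □

**Example 5.1.** In $C[0,1]$, a closed bounded convex set without Pareto minimum points can even have $(P)$. Let
$$A=\Big\{f\in U:\ f(0)=0,\ \int f\ge\sum_{n\ge1}2^{-n}\big(1+f(1/n)\big)\Big\}.$$
The integral is strictly positive on $A$. We claim that every continuous $p$ with $p(0)=0$, $-1\le p(t)<1$ for all $t$, and $\int p=0$ belongs to $INF_1A$.

It suffices to consider $\varepsilon>0$ with $\varepsilon(0)=0$ and $p+\varepsilon\in U$. Choose $m$ with $2^{1-m}\le\frac12\int\varepsilon$. Lower $p+\varepsilon$ near the points $1,\frac12,\dots,\frac1m$ until it equals $-1$ at these points, staying in $U$ and losing at most half of its integral. The resulting function belongs to $A$. This proves the claim and shows that $A\ne\emptyset$.

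For $f\in A$, the claim applies to $p=sf^+-f^-$, where $s=\int f^-/\int f^+<1$. Since $p<f$, property $(P)$ holds and $f\notin MIN\,A$.

Our last result shows that Theorem 4.2(1) fails for the noncommutative analogue of $c_0$. Let $Z$ be the space of compact self-adjoint operators on an infinite-dimensional separable real Hilbert space, ordered by the positive semidefinite cone. This cone and its dual, the cone of positive trace class operators, are both normal and Daniell.

**Theorem 5.1.** *In this space there is no degenerate functional, but some closed bounded convex set is not inferior closed.*

**Proof.** A strictly positive functional has the form $w(x)=\sum t_j\langle xu_j,u_j\rangle$, where $(u_j)$ is an orthonormal basis and all $t_j>0$. If $k_m\ge0$ and $w(k_m)\to0$, all matrix entries of $k_m$ in this basis tend to $0$. A bounded sequence with this property is weakly null. This proves the first assertion.

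For the second, write an orthonormal basis as $\{e_j:j\ge1\}\cup\{f_{mj}:1\le j\le m\}$, and put
$$k_m=\sum_{j\le m}(e_j+f_{mj})\otimes(e_j+f_{mj}).$$
Then $k_m\ge0$ and $\|k_m\|=2$.

The set $W=\{x\ge0:\operatorname{tr}x\le1\}$ is closed, bounded and convex in the Hilbert–Schmidt space, hence weakly compact in $Z$. For $n\ge2$, define weakly compact convex sets $W_n\subset W$ by the conditions
$$\sum_{j\le m<n}\langle xf_{mj},f_{mj}\rangle\ge\frac1n\qquad(n\text{ odd}),$$
$$xf_{mj}=0\ \text{ for all }m,j,\qquad\sum_{j\le n}\langle xe_j,e_j\rangle\ge\frac1n\qquad(n\text{ even}).$$
They are nonempty and their union is $W\setminus\{0\}$. Let
$$A=\Big\{\sum_{n\ge2}\lambda_n(x_n-k_n):\ x_n\in W_n,\ \lambda_n\ge0,\ \sum_{n\ge2}\lambda_n=1\Big\}.$$
This set is bounded and convex. Every $\varepsilon>0$ lies above a rank one element of $W$, hence above a point of $A$.

Suppose that a point of $A$ is $\le0$, and let $n$ be its least index with $\lambda_n>0$. Then $\lambda_nx_n\le k$, where $k=\sum_m\lambda_mk_m$.

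If $n$ is odd, this contradicts $x_n\in W_n$, because $\langle kf_{mj},f_{mj}\rangle=0$ for $m<n$.

If $n$ is even, test the inequality on $y=e_j-\sum_{m=j}^qf_{mj}$, where $q\ge j$. The number $\langle k_my,y\rangle$ equals $0$ for $m\le q$ and $1$ for $m>q$. Thus
$$\lambda_n\langle x_ne_j,e_j\rangle=\lambda_n\langle x_ny,y\rangle\le\sum_{m>q}\lambda_m.$$
Letting $q\to\infty$, we get $\langle x_ne_j,e_j\rangle=0$ for all $j$, again a contradiction. So (1) holds.

It remains to prove that $A$ is closed. Let $a^r=\sum_n\lambda_n^r(x_n^r-k_n)\in A$ converge to $a$. Passing to a subsequence, we may suppose that $\lambda_n^r\to\lambda_n$ and $x_n^r\to x_n\in W_n$ weakly for each $n$, and that $\sum_n\lambda_n^rx_n^r\to x\in W$ weakly. Then
$$\langle(x-a)e_j,e_j\rangle=\lim_r\sum_{n\ge j}\lambda_n^r=1-\sum_{n<j}\lambda_n.$$
The left side tends to $0$ as $j\to\infty$, since $x-a$ is compact. Hence $\sum\lambda_n=1$, and so $\lambda^r\to\lambda$ in $\ell^1$. Therefore $a=\sum_n\lambda_n(x_n-k_n)\in A$. □

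In particular, the converse of Proposition 3.1 holds for separable Banach lattices but not for all separable ordered Banach spaces. For bounded sets, we do not have a characterization covering arbitrary closed cones.
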